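# Self-Averaging of Error Feedback in Federated Non-Convex Optimization: Noise Smoothness Determines the Range of Linear Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with error feedback (EF), every client stores a compression error, and the model feels only the average of these errors. Li and Li (2022) assume that this average contracts, and obtain linear speedup for up to $n\asymp T$ clients in $T$ rounds. Without such an assumption, the known bounds contain a $T^{-2/3}$ term that does not shrink with $n$ and ends the speedup at $n\asymp T^{1/3}$. We ask whether the errors of many clients really average out.

They do, but in general not to zero. Suppose that each client's error forgets its past, and that the law of its update is $\alpha$-Hölder in total variation as a function of the model. We show that the average error concentrates around a deterministic offset. Unmodified EF then converges at rate $O(1/\sqrt{nT}+T^{-2/(3-\alpha)})$, for every contractive compressor and heterogeneous data. The exponent is sharp, already for TopK and Sign. Any Gaussian component in the gradient noise gives $\alpha=1$, and hence the rate $O(1/\sqrt{nT}+1/T)$.

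The higher-order constant can be exponential in the signal-to-noise ratio, and we prove that this is unavoidable. It becomes polynomial if clients occasionally skip compression. Finally, we give an example in which the rate of Li and Li holds although the contraction constant in their assumption tends to one.

## 1 Introduction

In federated learning (FL), a server and $n$ clients minimize

$$f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad f_i(\theta)=\mathbb E_{D\sim\mathcal D_i}F_i(\theta;D),\qquad \theta\in\mathbb R^d .$$

The losses may be non-convex, and the distributions $\mathcal D_i$ may differ. Progress after $T$ rounds is measured by $\Gamma_T=\frac1T\sum_{t\le T}\mathbb E\|\nabla f(\theta_t)\|^2$. Uncompressed SGD attains $\Gamma_T=O(1/\sqrt{nT}+1/T)$, so adding clients gives a *linear speedup* until $n\asymp T$.

**Error feedback and the $T^{-2/3}$ term.** To save bandwidth, clients apply biased compressors such as TopK or Sign. Under EF, client $i$ keeps the unsent part $e_{t,i}$ and adds it to its next update. The best general guarantee for this method has the form

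$$\Gamma_T=O\big(1/\sqrt{nT}+T^{-2/3}\big)\tag{1}$$

(Stich, 2020; Fatkhullin et al., 2023). The second term comes from bounding the average error $\bar e_t$ by the size of an individual error.

**Compression discrepancy.** Li and Li (2022) avoid this term in their analysis of Fed-EF. With $\bar g_t$ denoting the average update, their Assumption 3 postulates a constant $q_{\mathcal A}<1$ such that

$$\mathbb E\|\bar e_{t+1}\|^2\le q_{\mathcal A}^2\,\mathbb E\|\bar e_t+\bar g_t\|^2\qquad\text{for all }t\le T.\tag{2}$$

This is a hypothesis about the trajectory, supported by experiments. It forces the clients' errors to cancel whenever their updates keep cancelling.

**Our contributions.** We study two questions. *(i) What does the average error look like when there are many clients? (ii) What decides whether the speedup ends at $T^{1/3}$ clients or at $T$ clients?*

- We prove that $\bar e_t$ concentrates around an offset $\Phi(\theta_t)$ (Theorem 2). The offset need not vanish at the optimum, and this can force $1-q_{\mathcal A}=O(n^{-1/2})$ (Proposition 2).
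- We show that the roughness of the offset sets the convergence exponent. If the update law is smooth of order $\alpha\in[0,1]$, the $T^{-2/3}$ in (1) improves to $T^{-2/(3-\alpha)}$ (Theorem 3 and Corollary 1). With Gaussian noise, Fed-EF has linear speedup up to $n\asymp T$ without (2).
- We prove matching lower bounds for TopK and Sign. The exponent is sharp (Theorem 4), and weak Gaussian noise needs exponentially many rounds to take effect (Theorem 1).

## 2 Background and Related Work

**Error feedback.** EF was introduced by Seide et al. (2014). Stich et al. (2018) and Karimireddy et al. (2019) analyzed it through a virtual iterate, which we refine. Conditions related to (2) appear in Alistarh et al. (2018) and Wang et al. (2022). More recently, Berg Thomsen et al. (2026) gave tight worst-case analyses of distributed EF. In the federated bounds of Redie et al. (2026), the floor caused by the errors still does not decrease with the number of clients.

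**Changing the algorithm.** EF21 (Richtárik et al., 2021), its momentum versions (Fatkhullin et al., 2023) and EControl (Gao et al., 2024) remove the dependence on heterogeneity by keeping gradient estimates. NEOLITHIC (Huang et al., 2022) reaches a near-optimal rate by compressing many times per step. Our subject is classical EF itself.

**Noise as a smoother.** Dither is a classical way to suppress oscillations in nonlinear feedback loops (Zames and Shneydor, 1976). Chen et al. (2020) use added noise to reduce the bias of sign methods without EF. Our proof borrows the weighted norm of Hairer and Mattingly (2011), the frozen-parameter decomposition of Markovian stochastic approximation (Benveniste et al., 1990), and a near-identity change of variables as in averaging theory. To our knowledge, the rate of EF has not previously been linked to the smoothness of the noise law.

## 3 Fed-EF as a System of Markov Chains

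### 3.1 Biased Compression Operators

**Definition 1.** A possibly random map $\mathcal C$ is *$q$-deviate*, with $0\le q<1$, if $\|\mathcal C(u)-u\|\le q\|u\|$ always holds.

**TopK** keeps $k$ entries of largest magnitude and has $q^2=1-k/d$. **Sign** outputs $(\|u\|_1/d)\operatorname{sign}(u)$, with $\operatorname{sign}(0)=1$, and has $q^2=1-1/d$. Both can be applied separately to blocks of coordinates.

On $\mathbb R^2$, Sign is Top-1 in the basis $(1,\pm1)/\sqrt2$. Our assumptions are invariant under rotations, so each Top-1 example below is also a Sign example after a rotation.

### 3.2 The Algorithm and Its Error Chain

We consider Fed-EF-SGD with full participation. In round $t$, each client takes $K$ local SGD steps of size $\eta_l$ from $\theta_t$. Let $g_{t,i}$ be the average of its $K$ stochastic gradients, and let $\gamma=\eta\eta_lK$, where $\eta$ is the server learning rate. After rescaling the errors, the algorithm is

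$$c_{t,i}=\mathcal C(e_{t,i}+g_{t,i}),\qquad e_{t+1,i}=e_{t,i}+g_{t,i}-c_{t,i},\qquad \theta_{t+1}=\theta_t-\gamma\bar c_t,\tag{3}$$

with $e_{1,i}=0$. Bars denote averages over clients, and $\mathbb E_t$ conditions on the history before round $t$. Given that history, the clients act independently, and $g_{t,i}$ has a law $\nu_i(\theta_t)$.

If the model is frozen at $\theta$, the error of client $i$ is a Markov chain with kernel

$$P_{i,\theta}\varphi(e)=\mathbb E\,\varphi\big(e+g-\mathcal C(e+g)\big),\qquad g\sim\nu_i(\theta).$$

Its state space $\mathcal E$ consists of the possible values of $u-\mathcal C(u)$.

For a random sequence $X$, write $\|X\|_T=(\frac1T\sum_{t\le T}\mathbb E\|X_t\|^2)^{1/2}$. The symbol $\lesssim$ hides absolute constants only.

## 4 Theoretical Results

**Assumption 1 (Smoothness).** The function $f$ is $L$-smooth, and $f(\theta_1)-\inf f\le\Delta$.

**Assumption 2 (Moments).** For all $i,\theta$ and $g\sim\nu_i(\theta)$, we have $\mathbb E\|g\|^2\le G^2$, $\mathbb E\|g-\mathbb Eg\|^2\le\sigma^2$ and $\|\mathbb Eg-\nabla f_i(\theta)\|\le b$. We take $\sigma>0$.

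The bias $b$ accounts for local steps. Heterogeneity is restricted only through $G$. Put $B=G/(1-q)$. Minkowski's inequality shows that $e_{t,i}$ and $e_{t,i}+g_{t,i}$ have second moments at most $B^2$.

**Assumption 3 (Noise smoothness of order $\alpha\in[0,1]$).** For all $i,\theta,\theta'$,

$$\int\Big(1+\frac{\|g\|}{G}\Big)\,\big|\nu_i(\theta)-\nu_i(\theta')\big|(dg)\le\kappa\|\theta-\theta'\|^\alpha .$$

The left side never exceeds $4$, so order $\alpha=0$ is no restriction.

**Assumption 4 (Forgetting).** There is $\omega\in(0,1]$ such that, for all $i,\theta$ and all $e,e'\in\mathcal E$ with $\|e\|+\|e'\|\le4B$, the laws $P_{i,\theta}(e,\cdot)$ and $P_{i,\theta}(e',\cdot)$ are within total variation distance $1-\omega$.

Unlike (2), these two conditions concern a single client in a single round, and they can be verified in advance.

**Proposition 1 (Gaussian noise).** Let every $F_i(\cdot;D)$ be $L$-smooth. Suppose each local stochastic gradient is $\nabla F_i(\theta;D)+sW$, with $s>0$ and fresh independent $D\sim\mathcal D_i$ and $W\sim N(0,I)$. Suppose its second moment is at most $G^2$ and its variance is at most $\sigma_0^2$. Then, for every $q$-deviate compressor, Assumptions 2–4 hold with

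$$\alpha=1,\quad \kappa=\frac{3L\sqrt K}{s},\quad \omega=2\,\mathbb P\Big(W_1>\frac{2BK}{s}\Big),\quad b=\eta_lKLG,\quad \sigma=\frac{\sigma_0}{\sqrt K}+b .$$

For $K=1$ one may take $b=0$.

Our examples all use $K=1$ and the Huber function $\phi$, defined by $\phi(0)=0$ and $\phi'(x)=\max\{-\frac18,\min\{x,\frac18\}\}$.

### 4.1 Synchronized Errors Under Weak Noise

Without enough noise, heterogeneous clients can lock into a common rhythm, and their errors do not average out.

**Theorem 1 (Synchronization).** Let $d=2$, $f(x,y)=\phi(x)+\phi(y)$, $\theta_1=(1,0)$ and $f_i(\theta)=f(\theta)+\langle\mu_i,\theta\rangle$. Let the $\mu_i$ take the four values $(4,\pm3)$ and $(-4,\pm5)$ equally often. Use Top-1 and additive noise $N(0,s^2I)$ with $0\le s\le1$. Then, for every $\gamma>0$ and every $n$ divisible by four,

$$\Gamma_T\gtrsim T^{-2/3}\qquad\text{whenever}\qquad 4\le T\le2^{-14}\exp\big(1/(32s^2)\big).$$

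For $s=0$ there is no upper limit on $T$.

### 4.2 Convergence of Fed-EF: Linear Speedup Without the Discrepancy Assumption

Define

$$\tau=\frac{4}{\omega(1-q)},\qquad \Lambda=9G\tau^3,\qquad M=\sqrt{2d}\,\Lambda\kappa .$$

None of these depends on $n$ or $T$. Let $\Phi_i(\theta)$ be the limiting mean error of client $i$ when the model is frozen at $\theta$. The *offset* is $\Phi=\frac1n\sum_i\Phi_i$. Set

$$r_t=\bar e_t-\Phi(\theta_t),\qquad R^2=\frac1T\sum_{t=1}^{T+1}\mathbb E\|r_t\|^2,\qquad V^2=\frac1T\sum_{t=1}^T\mathbb E\|\theta_{t+1}-\theta_t\|^2,$$

and $\varepsilon=\Lambda(n^{-1/2}+T^{-1/2})$.

**Theorem 2 (Self-averaging).** Under Assumptions 2–4, the offset exists and

$$\|\Phi(\theta)\|\le\Lambda,\qquad\|\Phi(\theta)-\Phi(\theta')\|\le\Lambda\kappa\|\theta-\theta'\|^\alpha,\qquad R\le\varepsilon+\Lambda\kappa V^\alpha.\tag{4}$$

If moreover $h>0$ and $\gamma\le h^{1-\alpha}/(8M)$, then

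$$R\le2\varepsilon+\tfrac15\|\bar g\|_T+\frac{h}{5\gamma}.\tag{5}$$

For $\alpha=1$ we may let $h\to0$. Inequality (5) is then a provable substitute for (2), with the error centered at the offset.

**Theorem 3 (Fed-EF).** Under Assumptions 1–4, for every $h>0$ and $\gamma\le\min\{\frac1{20L},\frac{h^{1-\alpha}}{8M}\}$,

$$\Gamma_T\lesssim\frac{\Delta}{\gamma T}+\frac{\gamma L\sigma^2}{n}+\frac{\gamma^2L^2\Lambda^2}{n}+L^2h^2+\frac{\Lambda^2}{T}+b^2 .$$

**Corollary 1 (Specific learning rates).** Take $h=\big(\frac{M\Delta}{L^2T}\big)^{1/(3-\alpha)}$ and $\gamma=\min\big\{\frac1{20L},\frac{h^{1-\alpha}}{8M},\sqrt{\frac{n\Delta}{L\sigma^2T}}\big\}$. Then

$$\Gamma_T\lesssim\sigma\sqrt{\frac{L\Delta}{nT}}+L^2\Big(\frac{M\Delta}{L^2T}\Big)^{\frac{2}{3-\alpha}}+\frac{L\Delta(1+\Lambda^2/\sigma^2)+\Lambda^2}{T}+b^2 .$$

In the setting of Proposition 1, with $\eta_l=1/(K\sqrt T)$, this gives

$$\Gamma_T\lesssim\sigma_0\sqrt{\frac{L\Delta}{nKT}}+\frac{C}{T},\tag{6}$$

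where $C$ is independent of $n$ and $T$.

**Discussion.** The classical proof pays for the full distance $\gamma\|\bar e_t\|$ between the model and its virtual iterate. A constant offset, however, never affects the model, because $\bar c_t=\bar g_t+\bar e_t-\bar e_{t+1}$. We remove the slowly varying part of the offset by a change of variables and pay only for the rest.

The exponent has a simple intuition. An oscillation of the model of size $h$ can change the average error by $h^\alpha$, which moves the model by $\gamma h^\alpha$. The oscillation can therefore sustain itself when $\gamma\gtrsim h^{1-\alpha}$. Balancing $h^2$ against $1/(\gamma T)$ gives $T^{-2/(3-\alpha)}$.

**Comparison with prior results.** For $\alpha=1$, $b=0$ and a fixed small $\gamma$, Theorem 3 gives an error floor $O(1/n)$. The classical analysis has a floor of order $\gamma^2$ however large $n$ is. The table records the dependence on $n$ and $T$.

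| Setting | Term independent of $n$ | Linear speedup up to |
|---|---|---|
| Classical bound (1) | $T^{-2/3}$ | $n\asymp T^{1/3}$ |
| Li and Li (2022), assuming (2) | $T^{-1}$ | $n\asymp T$ |
| Corollary 1, order $\alpha$ | $T^{-2/(3-\alpha)}$ | $n\asymp T^{(1+\alpha)/(3-\alpha)}$ |
| Corollary 1, Gaussian noise | $T^{-1}$ | $n\asymp T$ |

**Remark 1.** Noise can strictly accelerate EF. On the problem of Theorem 1 with $n\ge T$, exact gradients give $\Omega(T^{-2/3})$ for every step size, while any fixed $s>0$ gives $O(1/T)$.

On this problem, the best constant in (6) satisfies $\log C=\Theta(1/s^2)$ as $s\to0$. The upper bound follows from Proposition 1. For the lower bound, take the largest $T$ allowed in Theorem 1 and let $n\to\infty$.

### 4.3 Tightness of the Exponent

**Theorem 4 (Lower bound).** Fix $\alpha\in[0,1)$. On $\mathbb R^3$, apply Top-1 or Sign to the blocks $\{1,2\}$ and $\{3\}$. For every sufficiently large $T$, there is a convex problem with identical clients that satisfies Assumptions 1–4 with $L=1$, $b=0$ and absolute constants $\Delta,G,\sigma,\kappa,\omega$, and on which

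$$\Gamma_T\gtrsim T^{-2/(3-\alpha)}$$

for every $\gamma\in(0,1/L]$ and every $n\ge T^{(1+\alpha)/(3-\alpha)}\log^2T$.

Thus the exponent in Corollary 1 is exact, and the range of linear speedup is exact up to a logarithmic factor. The construction uses noise whose law depends on the model.

## 5 Compression Discrepancy Along the Trajectory

The rate (6) is the one that Li and Li derive from (2). Their assumption can nevertheless degenerate in the same setting.

**Proposition 2.** Take $f$, $\theta_1$ and Top-1 as in Theorem 1, with $s=1/4$. Let the $\mu_i$ take the values $(1,1)$, $(-1,0)$ and $(0,-1)$ equally often. There are absolute constants $\gamma_0,n_0>0$ such that, for $T\ge n\ge n_0$ and $\gamma_0n/T\le\gamma\le\gamma_0$, every $q_{\mathcal A}$ satisfying (2) obeys

$$1-q_{\mathcal A}\lesssim n^{-1/2}.$$

The variance term in Theorem 2 of Li and Li (2022) carries a factor at least $q_{\mathcal A}^2/(1-q_{\mathcal A}^2)^2$. Here that factor is $\Omega(n)$, so their bound gives no speedup, while (6) does. This is consistent with their measurements of $q_{\mathcal A}<1$ at fixed $n$.

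## 6 Fed-EF with Polynomial Constants

The only possibly exponential quantity in our bounds is $1/\omega$. It can be controlled in two ways.

**Corollary 2.** Consider the setting of Proposition 1.

(a) Let each client independently send $e_{t,i}+g_{t,i}$ uncompressed with probability $k/d$, and use TopK otherwise. It sends at most $2k$ entries per round in expectation. Theorem 3 holds with $\tau\le8(d/k)^2$.

(b) Let $K=1$, and apply Sign or TopK to blocks of size at most $d_0$. Suppose every coordinate of the stochastic gradient has second moment at most $\lambda^2s^2$. Then Theorem 3 holds with $\Lambda=C(d_0,\lambda)\,s\sqrt d$.

*Proof.* In (a), the next error is zero with probability at least $k/d$ from every state. Hence $\omega=k/d$ is valid, and $1-q\ge k/(2d)$.

In (b), each block has its own error chain. The proof of (4) allows any adapted sequence $\theta_t$. It therefore applies to each block, with $G=\lambda s\sqrt{d_0}$, $q^2=1-1/d_0$, the same $\kappa$, and an $\omega$ depending only on $d_0$ and $\lambda$. Summing squares over the blocks gives (4) with the stated $\Lambda$. The proofs of (5) and Theorem 3 use Assumptions 3–4 only through (4). ∎

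Occasional uncompressed messages are also used in MARINA (Gorbunov et al., 2021). Unlike the error restarting heuristic of Li and Li, the rule in (a) discards nothing.

## 7 Conclusion

When clients forget their past errors, the average error concentrates around an offset. The smoothness of the update law controls the roughness of this offset, and thereby the higher-order term $T^{-2/(3-\alpha)}$ of error feedback. With a Gaussian noise component, Fed-EF attains the rate predicted by the discrepancy assumption without needing it.

Our results require bounded second moments and cover the SGD server with full participation. Noise from a finite dataset need not satisfy Assumption 3 with $\alpha>0$ unless continuous noise is added. For unmodified TopK on one large block, our constant is exponential in the dimension. Whether this is necessary at a bounded per-coordinate signal-to-noise ratio remains open.

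# Appendix

## A Proof of Convergence Results

Section A.1 derives Theorem 3 from Theorem 2. Section A.2 proves Theorem 2 using the lemmas of Section A.3.

### A.1 Proof of Theorem 3 and Corollary 1

We may assume $h^2\ge\gamma\sigma^2/(nL)$. Raising $h$ to this value preserves the step-size condition and adds at most $\gamma L\sigma^2/n$ to $L^2h^2$.

**Smoothing the offset.** Let $\Phi_h(x)=\mathbb E\,\Phi(x+hW)$ with $W\sim N(0,I)$, and put $Y=\Phi(x+hW)-\Phi(x)$. By (4), $\mathbb E\|Y\|^2\le d\Lambda^2\kappa^2h^{2\alpha}$. For unit vectors $u,v$, differentiating the Gaussian density gives

$$D\Phi_h(x)u=h^{-1}\mathbb E[Y\langle W,u\rangle],\qquad D^2\Phi_h(x)[u,v]=h^{-2}\mathbb E\big[Y(\langle W,u\rangle\langle W,v\rangle-\langle u,v\rangle)\big].$$

The two scalar factors have second moments at most $2$. Cauchy–Schwarz and $\gamma Mh^{\alpha-1}\le1/8$ yield

$$\gamma\|\Phi_h-\Phi\|\le\frac h8,\qquad\gamma\|D\Phi_h\|\le\frac18,\qquad\gamma\|D^2\Phi_h\|\le\frac1{8h}.$$

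By the contraction principle and the inverse function theorem, $x\mapsto x-\gamma\Phi_h(x)$ has a smooth global inverse $\Psi$. Its derivatives are $D\Psi=(I-\gamma D\Phi_h)^{-1}$ and $D^2\Psi[u,v]=\gamma D\Psi\,D^2\Phi_h[D\Psi u,D\Psi v]$. Hence

$$\|D\Psi\|\le\tfrac87,\qquad\|D\Psi-I\|\le\tfrac17,\qquad\|D^2\Psi\|\le1/h.\tag{7}$$

**A corrected virtual iterate.** The usual virtual iterate $x_t=\theta_t-\gamma\bar e_t$ satisfies $x_{t+1}=x_t-\gamma\bar g_t$. Define $y_t=\Psi(x_t)$. Since $\theta_t=\Psi(\theta_t-\gamma\Phi_h(\theta_t))$,

$$\|y_t-\theta_t\|\le\tfrac87\gamma\|\bar e_t-\Phi_h(\theta_t)\|\le2\gamma\|r_t\|+h .$$

Together with (5), this gives

$$\|y-\theta\|_T\le4\gamma\varepsilon+2h+\tfrac25\gamma\|\bar g\|_T.\tag{8}$$

Since $\bar e_1=0$, we also have $\|y_1-\theta_1\|\le2\gamma\Lambda$. Smoothness and $\|\nabla f(\theta_1)\|^2\le2L\Delta$ then imply

$$f(y_1)-\inf f\le2\Delta+4L\gamma^2\Lambda^2.\tag{9}$$

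**One round.** Write $\nabla_t=\nabla f(\theta_t)$. The conditional variance of $\bar g_t$ is at most $\sigma^2/n$, so

$$\mathbb E_t\|\bar g_t\|^2\le2\|\nabla_t\|^2+2b^2+\sigma^2/n.\tag{10}$$

Expand $\Psi$ around $x_t-\gamma\mathbb E_t\bar g_t$. The linear term has conditional mean zero, and therefore

$$\|\mathbb E_ty_{t+1}-\Psi(x_t-\gamma\mathbb E_t\bar g_t)\|\le\frac{\gamma^2\sigma^2}{2hn}\le\gamma Lh .$$

Using (7), we obtain

$$\mathbb E_ty_{t+1}-y_t=-\gamma(\nabla_t+a_t),\qquad\|a_t\|\le\tfrac17\|\nabla_t\|+\tfrac87b+Lh,$$

and $\|y_{t+1}-y_t\|^2\le2\gamma^2\|\bar g_t\|^2$.

Let $z_t=\nabla f(y_t)-\nabla_t$, so that $\|z_t\|\le L\|y_t-\theta_t\|$. Young's inequality gives

$$\langle\nabla_t+z_t,\nabla_t+a_t\rangle\ge\tfrac12\|\nabla_t\|^2-\tfrac32\big(\|a_t\|^2+\|z_t\|^2\big).$$

By smoothness, (10) and $\gamma L\le1/20$,

$$\mathbb E_tf(y_{t+1})\le f(y_t)-0.3\gamma\|\nabla_t\|^2+\gamma\Big(\frac{\gamma L\sigma^2}{n}+6b^2+5L^2h^2+\tfrac32L^2\|y_t-\theta_t\|^2\Big).$$

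**Summing over rounds.** Take expectations, sum over $t\le T$ and divide by $\gamma T$. By (8) and (10),

$$\tfrac32L^2\|y-\theta\|_T^2\le72\gamma^2L^2\varepsilon^2+18L^2h^2+\gamma^2L^2\big(2\Gamma_T+2b^2+\sigma^2/n\big).$$

The coefficient of $\Gamma_T$ here is at most $1/200$, so it is absorbed by $0.3\,\Gamma_T$. Now (9) and $\varepsilon^2\le2\Lambda^2(1/n+1/T)$ prove Theorem 3.

For Corollary 1, bound $1/\gamma$ by the sum of the three reciprocals. Then use $M\Delta/(h^{1-\alpha}T)=L^2h^2$ and $\gamma^2/n\le\Delta/(L\sigma^2T)$. For (6), insert the constants of Proposition 1, where $b=LG/\sqrt T$. ∎

### A.2 Proof of Theorem 2

Put $A=G\tau=4B/\omega$, $\rho=1-1/\tau$ and $\delta(\theta,\theta')=\min\{4,\kappa\|\theta-\theta'\|^\alpha\}$. Define

$$J_{i,l}(\theta,e)=P_{i,\theta}^{\,l}\,\mathrm{id}(e)-\Phi_i(\theta).$$

Lemma A.2 shows that $\Phi_i$ exists and gives the first two claims of (4).

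**Decomposition.** Fix $t\le T+1$, and write $l=t-j-1$ inside sums over $j$. Telescoping gives

$$e_{t,i}-\Phi_i(\theta_t)=J_{i,t-1}(\theta_1,0)+\sum_{j<t}D_{j,i}+\sum_{j<t}Q_{j,i},$$

where

$$\begin{aligned}D_{j,i}&=J_{i,l}(\theta_j,e_{j+1,i})-J_{i,l+1}(\theta_j,e_{j,i}),\\ Q_{j,i}&=J_{i,l}(\theta_{j+1},e_{j+1,i})-J_{i,l}(\theta_j,e_{j+1,i}).\end{aligned}$$

We average over $i$ and bound the contribution of each part to $R$.

**The initial term.** By (12), its norm is at most $2A\rho^{t-1}$. It contributes at most $2A\sqrt{\tau/T}$.

**The martingale term.** Given the history before round $j$, the $D_{j,i}$ are centered and independent across $i$. By (12), $\mathbb E\|D_{j,i}\|^2\le9A^2\rho^{2l}$. All cross terms vanish, so this part contributes at most $3A\sqrt{\tau/n}$.

**The drift term.** Let $v_j=\|\theta_{j+1}-\theta_j\|$. Iterating $\|e_{j+1,i}\|\le q(\|e_{j,i}\|+\|g_{j,i}\|)$ gives

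$$\frac1n\sum_i\|e_{j+1,i}\|\le B+Z_j,\qquad Z_j=\sum_{m\le j}q^{j-m+1}\frac1n\sum_i\big(\|g_{m,i}\|-\mathbb E_m\|g_{m,i}\|\big).$$

The summands are orthogonal, so $\mathbb EZ_j^2\le B^2/n$. By (13), and both bounds in the definition of $\delta$,

$$\frac1n\sum_i\|Q_{j,i}\|\le w_l\big(3A\kappa v_j^\alpha+4|Z_j|\big).$$

We have $\sum_lw_l=3\tau^2$, and Jensen's inequality gives $\|v^\alpha\|_T\le V^\alpha$. By Young's convolution inequality, this part contributes at most $3\tau^2(3A\kappa V^\alpha+4B/\sqrt n)$.

Add the three bounds and use $4B\le A$ and $\Lambda=9A\tau^2$. This proves (4). So far we have used only that $\theta_t$ is determined before round $t$.

**Closing the loop.** By (3),

$$\theta_{t+1}-\theta_t=-\gamma\big(\bar g_t+r_t-r_{t+1}+\Phi(\theta_t)-\Phi(\theta_{t+1})\big).$$

Let $U=\gamma\Lambda\kappa V^\alpha$, which is finite. Then (4) gives $V\le\gamma\|\bar g\|_T+2\gamma\varepsilon+3U$. Since $V^\alpha\le h^{\alpha-1}(h+V)$, the step-size condition gives $8U\le h+V$. Hence

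$$5U\le h+\gamma\|\bar g\|_T+2\gamma\varepsilon.$$

Substituting into $R\le\varepsilon+U/\gamma$ proves (5). ∎

### A.3 Intermediate Lemmas

Fix a client. Write $P=P_{i,\theta}$, $P'=P_{i,\theta'}$ and $\delta=\delta(\theta,\theta')$. For a vector-valued function $\varphi$ on $\mathcal E$, define

$$[\varphi]=\sup_{e\ne e'}\frac{\|\varphi(e)-\varphi(e')\|}{A+\|e\|+\|e'\|}.$$

Note that $[\mathrm{id}]\le1$. A frozen chain started at zero has expected norm at most $B$ at all times.

**Lemma A.1.** If $[\varphi]<\infty$, then $[P\varphi]\le\rho[\varphi]$, and for all $l\ge0$,

$$\|(P^l-P'^{\,l})\varphi(0)\|\le2A\tau\delta[\varphi],\qquad[(P^l-P'^{\,l})\varphi]\le2l\rho^{l-1}\delta[\varphi].\tag{11}$$

*Proof.* Let $S=\|e\|+\|e'\|$, and let $(X,X')$ be a maximal coupling of $P(e,\cdot)$ and $P(e',\cdot)$. Then

$$\|P\varphi(e)-P\varphi(e')\|\le[\varphi]\big(A\,\mathbb P(X\ne X')+qS+2G\big).$$

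If $S\le4B$, Assumption 4 and $2G\le\omega A/2$ bound the last factor by $(1-\omega/2)A+qS\le\rho(A+S)$.

If $S>4B=\omega A$, then $2G\le(1-q)S/2$ and $S\ge\omega(A+S)/2$. The factor is then at most $A+S-(1-q)S/2\le\rho(A+S)$. This proves the contraction.

Next, a new error $e^+$ satisfies

$$\|\varphi(e^+)-\varphi(0)\|\le[\varphi](A+\|e\|+\|g\|)\le[\varphi](A+\|e\|)(1+\|g\|/G).$$

Assumption 3 gives $\|(P-P')\varphi(e)\|\le\delta[\varphi](A+\|e\|)$, and hence $[(P-P')\varphi]\le2\delta[\varphi]$. Both bounds in (11) now follow from

$$P^l-P'^{\,l}=\sum_{j<l}P'^{\,l-1-j}(P-P')P^j.\qquad∎$$

**Lemma A.2.** The limit $\Phi_i(\theta)=\lim_NP^N\mathrm{id}(0)$ exists. It satisfies $\|\Phi_i\|\le B$ and $\|\Phi_i(\theta)-\Phi_i(\theta')\|\le2A\tau\delta$. With $w_l=2l\rho^{l-1}+\tau\rho^l$,

$$\|J_{i,l}(\theta,e)\|\le\rho^l(2A+\|e\|),\tag{12}$$

$$\|J_{i,l}(\theta,e)-J_{i,l}(\theta',e)\|\le w_l\,\delta\,(2A+\|e\|).\tag{13}$$

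*Proof.* For every $\varphi$ and $N$,

$$\|\varphi(e)-P^N\varphi(0)\|\le[\varphi](A+\|e\|+B)\le[\varphi](2A+\|e\|).\tag{14}$$

Let $H=P^l\mathrm{id}$ and $H'=P'^{\,l}\mathrm{id}$. Both have seminorm at most $\rho^l$. Applying (14) to $H$ at $e=0$ shows that the sequence defining $\Phi_i$ is Cauchy. Letting $N\to\infty$ at a general $e$ gives (12). The two bounds on $\Phi_i$ follow from the moment bound and (11).

For (13), the difference in question is the limit as $N\to\infty$ of

$$(H-H')(e)-P^N(H-H')(0)-(P^N-P'^{\,N})H'(0).$$

By (14) and (11), the first two terms together have norm at most $2l\rho^{l-1}\delta(2A+\|e\|)$. By (11), the last has norm at most $2A\tau\delta\rho^l$. ∎

### A.4 Proof of Proposition 1

**Moments.** Every local iterate is within $\eta_lKG$ of $\theta$ in $L^2$. The update is therefore the sum of $\nabla f_i(\theta)$, an average of $K$ martingale differences, and a term of $L^2$ norm at most $\eta_lKLG$. The last term vanishes when $K=1$. This gives $b$ and $\sigma$, and Jensen's inequality gives the second moment.

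**Smoothness.** Compare the laws of the local samples and gradients in runs started at $\theta$ and $\theta'$. Given the same earlier gradients, the two local iterates differ by exactly $\theta-\theta'$. The chain rule and data processing give

$$\mathrm{KL}\big(\nu_i(\theta)\,\|\,\nu_i(\theta')\big)\le \frac{K L^2\|\theta-\theta'\|^2}{2s^2}.$$

Let $p,p'$ be the two densities, and write $|p-p'|=(\sqrt p+\sqrt{p'})|\sqrt p-\sqrt{p'}|$. By Cauchy–Schwarz, the integral in Assumption 3 is at most $4\|\sqrt p-\sqrt{p'}\|_{L^2}\le4\sqrt{\mathrm{KL}}$. This gives $\kappa$.

**Forgetting.** The last local step adds an independent $N(0,(s/K)^2I)$ vector to $g$. Hence the laws of $e+g$ and $e'+g$ are within total variation distance $1-2\,\mathbb P(W_1>K\|e-e'\|/(2s))$. Applying $u\mapsto u-\mathcal C(u)$ cannot increase this distance. Finally, $\|e-e'\|\le4B$. ∎

## B Proof of Lower Bounds

### B.1 Proof of Theorem 1

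We may take $G=7$ and $q=1/\sqrt2$. Every message then has $L^2$ norm at most $B\le24$.

Call a client *good* if all its $2T$ noise entries have magnitude at most $1/4$. A client fails to be good with probability at most $4T\exp(-1/(32s^2))\le2^{-12}$. Each gradient entry of a good client is within $3/8$ of the corresponding entry of $\mu_i$.

Without these perturbations, the magnitudes of the compressor's inputs would be:

| Type | Round 1 | Even rounds | Odd rounds after 1 |
|---|---|---|---|
| $(4,\pm3)$ | $(4,3)$ | $(4,6)$ | $(8,3)$ |
| $(-4,\pm5)$ | $(4,5)$ | $(8,5)$ | $(4,10)$ |

The first comparison has margin $1$ and involves two perturbations. Each later one has margin at least $2$ and involves three. By induction, good clients follow this selection pattern.

So in round $t\ge2$, one half of the types send $0$ in the first coordinate. The other half send a value within $3/4$ of $8(-1)^{t-1}$. Applying Cauchy–Schwarz to the clients that are not good,

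$$\mathbb E\big|\bar c_t^{(1)}-4(-1)^{t-1}\big|\le\tfrac38+(24+8)2^{-6}<1 .$$

Thus $|x_{t+1}-x_t|\ge2\gamma$ with probability at least $1/2$. In that case one of $|x_t|,|x_{t+1}|$ is at least $\gamma$. Summing over $2\le t<T$ gives $\Gamma_T\gtrsim\min\{1,\gamma^2\}$.

Also, $\mathbb E|x_t-1|\le24\gamma(t-1)$. Hence $\mathbb P(x_t\ge1/2)\ge1/2$ whenever $t-1\le1/(100\gamma)$. This gives $\Gamma_T\gtrsim\min\{1,1/(\gamma T)\}$.

Use the first bound if $\gamma\ge T^{-1/3}$ and the second otherwise. ∎

### B.2 Proof of Theorem 4

**Construction.** Write $\theta=(w,y,z)$ and set

$$h=T^{-1/(3-\alpha)},\qquad a=10^{-3}h^\alpha,\qquad\pi(y)=a\max\{-1,\min\{y/h,1\}\}.$$

Let $f_i=f=\phi(y)+\phi(z)$ and $\theta_1=(0,h,1)$. In each round, each client draws $U$ uniformly from $[0,1]$. The first block of its stochastic gradient is

$$\begin{cases}(\pm2,\,-\operatorname{sign}y)\ \text{ with a fair sign},&U\le|\pi(y)|\quad\text{(a hold)},\\ (0,\ \operatorname{sign}y),&|\pi(y)|<U\le2|\pi(y)|+|\phi'(y)|,\\ (0,0),&\text{otherwise}.\end{cases}$$

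Independently, the third coordinate is $\operatorname{sign}z$ with probability $|\phi'(z)|$, and zero otherwise.

This oracle is unbiased and bounded, so Assumptions 1–2 hold with $\Delta=1$ and $G=\sigma=3$. Its support is a fixed finite set. Moreover, $|\pi(y)-\pi(y')|$ and $|\phi'(y)-\phi'(y')|$ are both at most $|y-y'|^\alpha$. Hence Assumption 3 holds with an absolute $\kappa$.

Every error has at most one nonzero entry. If $U\ge1/2$, the first block of the gradient vanishes and the error is sent in full. So Assumption 4 holds with $\omega=1/2$. Along the run, every error has norm at most $\sqrt5\,q/(1-q)<6$.

**Small steps: $\gamma a<10h$.** The third coordinate is sent exactly and moves by at most $\gamma$ per round. So $z_t\ge1/2$ for at least $\min\{T,1/(2\gamma)\}$ rounds. Since $\gamma<10^4h^{1-\alpha}$, we get $\Gamma_T\gtrsim h^{\alpha-1}/T=h^2$.

**Large steps: $\gamma a\ge10h$.** In the rest of the proof, $\bar e_t$ and $\bar g_t$ denote second coordinates.

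Consider a client's rounds up to and including $t$ that follow its last draw $U\ge1/2$, or all its rounds up to $t$ if there is no such draw. Call the client *irregular* in round $t$ if at least two of these rounds have $U\le a$. This has probability at most $a^2\sum_{j,l\ge0}2^{-j-l}=4a^2$, independently across clients.

A regular client ends round $t$ with first-block error $(0,-\operatorname{sign}y_t)$ if it holds in that round, and with zero error otherwise. Indeed, a single hold leaves this error, and the next round without a hold clears it.

Put $\Xi_t=\gamma\sum_{j\le t}(1-\gamma)^{t-j}(\bar g_j-\phi'(y_j))$. Consider the event that, for all $t\le T$:

- the fraction of irregular clients is at most $4a^2+a/200$;
- the fraction of clients that hold is within $a/200$ of $|\pi(y_t)|$;
- $|\Xi_t|\le\gamma a/10$.

Apply Hoeffding's inequality to the first two conditions. Apply Azuma's inequality to the third, where the squared increment bounds sum to at most $4\gamma/n$. The event fails with probability at most $5T\exp(-n\gamma a^2/20000)$. This tends to zero, because

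$$n\gamma a^2\ge10^{-2}nh^{1+\alpha}\ge10^{-2}\log^2T.$$

On the event,

$$|\bar e_{t+1}+\pi(y_t)|\le\frac a{200}+7\Big(4a^2+\frac a{200}\Big)\le\frac a{10}.\tag{15}$$

We claim that $(-1)^{t-1}y_t\in[h,1/8]$ for all $t\le T$. This holds for $t=1$ when $T$ is large. Suppose it holds up to time $t$. Then for $j\le t$ we have $\phi'(y_j)=y_j$, and (15) gives $|\bar e_{j+1}-(-1)^ja|\le a/10$.

The virtual iterate $x_j=y_j-\gamma\bar e_j$ satisfies

$$x_{j+1}=(1-\gamma)x_j-\gamma^2\bar e_j-\gamma(\bar g_j-\phi'(y_j)).$$

Unrolling this recursion gives

$$y_{t+1}=(1-\gamma)^th+\gamma\bar e_{t+1}-\gamma^2\sum_{j=2}^t(1-\gamma)^{t-j}\bar e_j-\Xi_t .$$

Since $\gamma\le1$, the alternating sum $\sum_{j=2}^t(1-\gamma)^{t-j}(-1)^{j-1}$ equals $(-1)^{t-1}\lambda_t$ for some $\lambda_t\in[0,1]$. Therefore

$$\big|(-1)^ty_{t+1}-\gamma a(1+\gamma\lambda_t)\big|\le h+\tfrac3{10}\gamma a\le\tfrac4{10}\gamma a .$$

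So $(-1)^ty_{t+1}\in[0.6\gamma a,\,2.4\gamma a]\subseteq[h,1/8]$, which proves the claim.

For large $T$ the event has probability at least $1/2$, and thus $\Gamma_T\ge h^2/2$. ∎

### B.3 Proof of Proposition 2

**The offset is nonzero.** Freeze the model at $\theta=0$. For Top-1, each coordinate satisfies $c^2+(e^+)^2=(e+g)^2$. Take expectations and average over time. In the limit, that coordinate of the message has mean $\mu$ and second moment $\mu^2+s^2+2\mu\Phi_i$, where $\mu$ and $\Phi_i$ denote the corresponding coordinates of $\mu_i$ and $\Phi_i(0)$.

For type $(1,1)$, we have $\|c\|^2=(c^{(1)}+c^{(2)})^2$. By Jensen's inequality its limiting average is at least $4$. Hence $\langle\Phi_i(0),(1,1)\rangle\ge1-s^2$.

For type $(-1,0)$, the second coordinate of $\Phi_i(0)$ vanishes by symmetry. The first coordinate of the new error has magnitude at most $|c^{(2)}|$, whose limiting average second moment is $s^2$. Hence $|\langle\Phi_i(0),(1,1)\rangle|\le s$. The same holds for type $(0,-1)$. Consequently

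$$\langle\Phi(0),(1,1)\rangle\ge\frac{1-s^2-2s}{3}=\frac7{48}.$$

**The average error stays large.** Proposition 1 applies with absolute constants and $b=0$. Let $\gamma_0=\min\{1/20,1/(8M)\}$, and let $h\to0$ in Theorem 3 and in (5). In the stated range of $\gamma$ and $T$, these results and (10) give

$$\Gamma_T\lesssim1/n,\qquad\|\bar g\|_T\lesssim n^{-1/2},\qquad R\lesssim n^{-1/2}.$$

The offset is bounded and Lipschitz, and $\|\nabla f(\theta)\|\ge\min\{\|\theta\|,1/8\}$. Hence $\|\Phi(\theta)-\Phi(0)\|\lesssim\|\nabla f(\theta)\|$. It follows that

$$\|\bar e\|_T\ge\|\Phi(0)\|-O(n^{-1/2})\gtrsim1\qquad\text{for }n\ge n_0.$$

Finally, suppose (2) holds with $q_{\mathcal A}<1$. Minkowski's inequality and $\bar e_1=0$ give $(1-q_{\mathcal A})\|\bar e\|_T\le\|\bar g\|_T$. Therefore $1-q_{\mathcal A}\lesssim n^{-1/2}$. ∎
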